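# Retraining Space-Time Graph Filters under Independent Link Failures: Minimax Error and Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

A space-time graph filter (STGF) designed for a fixed graph can be run over failing links either unchanged or with new coefficients. Stability theory studies the first option. We ask how much of the original filter the best new coefficients can recover when each link survives each hop independently with probability $p$. For adjacency shifts, we bound the minimax mean-square error over unit-gain filters of order $K$ in terms of a truncated effective resistance. The upper and lower bounds agree up to an absolute constant on vertex-transitive graphs. On graphs that are also edge-transitive, and on abelian Cayley graphs, we find the error exactly: the pure $K$-hop delay is the hardest filter, and an explicit rescaling is minimax. On the $d$-dimensional lattice, with $p<1$, the error tends to $\min\{1,\rho_\infty(1-p)/p\}$ as $K\to\infty$, where $\rho_\infty$ is the resistance from a node to infinity. Rare failures can therefore be repaired uniformly in the filter order exactly when $d\ge3$. The same dichotomy holds for bias-free ReLU and tanh networks of fixed depth with unit-gain layers, when they are run in real time.

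**Index Terms:** ST-GNNs, link failures, retraining, minimax error, effective resistance

## 1. Introduction

The robustness of graph neural networks (GNNs) is usually measured by freezing the coefficients and perturbing the graph. Such stability bounds exist for deterministic perturbations [3] and in several probabilistic settings [4, 5, 6]. They say when a model can be reused as it is. When it cannot, they leave open whether other coefficients would restore its behavior.

Space-time graph neural networks (ST-GNNs) charge one unit of delay for each hop [2]. Hadou, Kanatsoulis and Ribeiro [1] generalized them to sequences of graphs. For a filter transferred to links that survive with probability $p$, they give the relative mean-square bound $\alpha NC_L^2(1-p)+O((1-p)^2)$. Here $N$ is the number of nodes, $C_L$ measures the smoothness of the filter, and $\alpha$ depends on the shift operator. Their experiments use both transferred models and models trained on time-varying graphs. This raises our question: *how well can the best generalized filter imitate a filter on the intact graph?*

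The closest work is that of Isufi et al. [7], who remove the bias by dividing the $k$-th coefficient by $p^k$. Their variance bound can then grow exponentially with the order, and they advise caution with high orders. Later work optimizes a bias term together with a variance bound [8], trains over random graphs [9, 10], or adapts a spectral mask to a perturbed graph [11]. To our knowledge, none of these determines the minimax error or its dependence on the geometry of the graph. For independent link failures, we obtain the following results.

**(C1)** We compute the minimax retraining error exactly, for all $K$ and $p$, on a class of symmetric graphs that includes tori, hypercubes and complete graphs (Theorem 1).

**(C2)** For the adjacency shift of any connected weighted graph, we bound this error below by the average and above by the maximum of a truncated resistance (Theorem 2).

**(C3)** For bias-free ST-GNNs with unit-gain layers run in real time, we prove an upper bound for sufficiently rare failures. For adjacency shifts and ReLU or tanh activations, we also prove a lower bound that no extra depth or width can overcome (Theorem 3).

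For the pure delay acting on a constant signal, the relevant second moment is classical in oriented percolation and directed polymers. Its renewal equation, its threshold in dimension $d\ge 3$ and its planar scaling limit are known [12, 13, 14]. A related dependence on dimension appears in consensus with additive noise [15]. What is new here is that this one moment controls *all* unit-gain filters and *all* inputs, with no loss on symmetric graphs. All proofs are in the Appendix.

## 2. Space-Time Graph Filters

Let $\mathcal G$ be a connected undirected graph without loops, with $N\ge2$ nodes and edge weights $s_e>0$. Its shift operator is $S=\sum_eB_e$, where for $e=\{i,j\}$

$$B_e=s_e(\mathbf 1_i\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_i^\top)\quad\text{or}\quad B_e=s_e(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top .$$

Here $\mathbf 1_i$ is a coordinate vector. The first choice gives the adjacency and the second the Laplacian. We scale the weights so that $\|S\|_2=1$ and fix a real unit vector $v$ with $Sv=v$. For the adjacency, $v$ is the positive Perron vector.

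Let $X\in\mathbb R^{N\times T}$ be a signal and $C$ the $T\times T$ cyclic time shift. A real polynomial $h(w)=\sum_{k=0}^Kh_kw^k$, with $K\ge1$, defines the STGF

$$Y_h=\sum_{k=0}^Kh_kS^kXC^k. \tag{1}$$

Its response at graph frequency $\lambda$ and time frequency $\omega$ is $h(\lambda e^{\mathrm j\omega})$. Let $\mathcal H_K$ be the set of such polynomials with $|h(w)|\le1$ for $|w|\le1$.

Since $1$ is an eigenvalue of $S$, the maximum principle shows that $\mathcal H_K$ consists exactly of the filters with $\|Y_h\|_F\le\|X\|_F$ for all $T$ and $X$. Membership is thus a normalization, and we assume no smoothness. We call $h(w)=w^K$ the *pure delay*.

## 3. Retrained Space-Time Graph Filters

We use the failure model of [4, 7].

**Definition 1 (Random edge sampling).** Let $0<p\le1$. The random shifts are $S_k=\sum_eb_{k,e}B_e$, where all the $b_{k,e}$ are independent Bernoulli variables of mean $p$. We write $\epsilon=(1-p)/p$.

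Put $S_{k:1}=S_k\cdots S_1$ and $S_{0:1}=I$. The generalized STGF of [1] with coefficients $g$ is

$$\tilde Y_g=\sum_kg_kS_{k:1}XC^k. \tag{2}$$

**Definition 2 (Retraining error).** Let

$$\operatorname{err}(g,h)=\sup_{T,\;X\ne0}\frac{\mathbb E\|\tilde Y_g-Y_h\|_F^2}{\|X\|_F^2},\qquad \mathcal R_K=\sup_{h\in\mathcal H_K}\ \inf_g\ \operatorname{err}(g,h).$$

The infimum is over real polynomials of any degree. The polynomial $g$ may depend on $h$, $\mathcal G$ and $p$, but not on the realized failures.

Taking $g=0$ gives $\mathcal R_K\le1$. A value near one means that for some filter, retraining does little better than producing no output. Transfer without retraining is the choice $g=h$. For the pure delay, Jensen's inequality gives

$$\operatorname{err}(h,h)\ge(1-p^K)^2. \tag{3}$$

So on every graph, transfer fails once $K$ is large compared with $1/(1-p)$.

To track second moments, define

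$$\mathcal N(M)=\epsilon\sum_eB_eMB_e,\qquad \Psi(M)=SMS+\mathcal N(M),\qquad Q_K=\sum_{k<K}\Psi^k(I),$$

and

$$m_K=p^{-2K}\,\mathbb E\|S_{K:1}v\|_2^2 .$$

The first lemma is a simple obstruction.

**Lemma 1.** *We have $m_K=1+v^\top\mathcal N(Q_K)v$. If $h$ is the pure delay, then $\operatorname{err}(g,h)\ge1-1/m_K$ for every $g$.*

The second lemma compares an arbitrary filter with the pure delay. It is the main tool of the paper.

**Lemma 2 (Comparison with the delay).** *Let $h\in\mathcal H_K$ and $|z|=1$, and put $W=\sum_kh_kz^k(p^{-k}S_{k:1}-S^k)$. There are real positive semidefinite matrices $M_1,\dots,M_K$, commuting with all automorphisms of the weighted graph, such that*

$$V:=\mathbb E[W^*W]=\sum_{r=1}^KS^{r-1}\mathcal N(M_r)S^{r-1},\qquad \sum_{r=1}^KM_r\preceq Q_K. \tag{4}$$

*For the pure delay, $\sum_rM_r=Q_K$.*

Both lemmas rely on the time shift. In Lemma 1 it prevents one tap from standing in for another. In Lemma 2 it is the reason that unit gain bounds $h$ on a disc, where a static filter would be bounded only on a real spectrum.

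## 4. Limits of Retraining under Stochastic Graph Perturbations

We start with graphs on which the problem can be solved exactly.

**Assumption 1.** Either $\mathcal G$ is vertex- and edge-transitive and $S$ is its adjacency or Laplacian, or $S$ is the adjacency of a weighted Cayley graph of an abelian group.

**Theorem 1 (Exact retraining error).** *Under Assumption 1, for all $K$ and $p$,*

$$\mathcal R_K=1-\frac1{m_K}.$$

*For every $h\in\mathcal H_K$, the coefficients $g_k=h_k/(m_Kp^k)$ achieve $\operatorname{err}(g,h)\le\mathcal R_K$.*

*If $S$ is the adjacency of a bipartite, vertex- and edge-transitive graph of degree $D$, and $q_s=(S^{2s})_{ii}$, then*

$$m_0=1,\qquad m_n=1+\frac\epsilon D\sum_{s=0}^{n-1}q_s\,m_{n-1-s}. \tag{5}$$

The minimax rule needs no training data. It applies the rescaling of [7] and then shrinks all taps by one common factor. An individual filter may admit better coefficients, but no method improves the worst case.

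In (5), $q_s$ is the probability that a random walk is back at its start after $2s$ steps. A failure does more harm when the walks that carry the signal keep meeting and using the same links. For a general adjacency shift we measure this by

$$\rho_K(i)=\sum_jS_{ij}^2\sum_{s<K}(S^{2s})_{jj},\qquad \bar\rho_K=\sum_iv_i^2\rho_K(i),\qquad \rho_K^{\max}=\max_i\rho_K(i).$$

We call $\rho_K(i)$ the *truncated resistance*, because on a lattice it increases to the effective resistance between a node and infinity.

**Theorem 2 (Arbitrary graphs).** *If $S$ is the adjacency, then for all $K$ and $p$,*

$$\frac{\epsilon\bar\rho_K}{1+\epsilon\bar\rho_K}\le\mathcal R_K\le\min\{1,\,16\,\epsilon\rho_K^{\max}\}.$$

*On a vertex-transitive graph, $\rho_K(i)=\rho_K$ does not depend on $i$, and $\mathcal R_K$ lies between $\tfrac12$ and $16$ times $\min\{1,\epsilon\rho_K\}$.*

These bounds have no factor $N$, no smoothness constant and no remainder term. The order $K$ matters only through the returns of a random walk.

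We now turn to networks. The graphs in (2) are indexed by hop. In a running multi-agent system they are indexed by time, as in [7], and all layers share the links that exist at a given instant. We call this *real-time* operation.

Let $X=(x_t)_{t\in\mathbb Z}$ be finitely supported, with $x_t\in\mathbb R^{N\times F}$ and $\|X\|^2=\sum_t\|x_t\|_F^2$. Let $(S_t)_{t\in\mathbb Z}$ follow Definition 1. The nominal and real-time layers are

$$x_{l,t}=\sigma\Big(\sum_{k=0}^KS^kx_{l-1,t-k}H_{lk}\Big),\qquad \tilde x_{l,t}=\sigma\Big(\sum_kS_t\cdots S_{t-k+1}\,\tilde x_{l-1,t-k}\tilde H_{lk}\Big), \tag{6}$$

with deterministic coefficient matrices and $x_{0,t}=\tilde x_{0,t}=x_t$. The nominal network has $L$ layers. We denote the two outputs by $\Phi(X)$ and $\tilde\Phi(X)$.

**Assumption 2.** The activation $\sigma$ acts entrywise, is $1$-Lipschitz and satisfies $\sigma(0)=0$. Each nominal layer satisfies $\|\sum_kH_{lk}w^k\|_2\le1$ for $|w|\le1$.

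**Theorem 3 (Real-time ST-GNNs).** *Let Assumption 2 hold, and put $\gamma_K=\sum_{s<K}\|\mathcal N(S^{2s})\|_2$.*

*(a) Let $S$ be the adjacency or the Laplacian. If $\gamma_K\le1/8$, the $L$-layer network with $\tilde H_{lk}=p^{-k}H_{lk}$ satisfies*

$$\mathbb E\|\tilde\Phi(X)-\Phi(X)\|^2\le\big[(1+5\sqrt{\gamma_K})^L-1\big]^2\|X\|^2 .$$

*For the adjacency of a vertex-transitive graph, $\gamma_K\le2\epsilon\rho_K$.*

*(b) Let $S$ be the adjacency, and let $\sigma$ have one-sided derivatives at $0$, with right derivative $1$. Let $\Phi$ have $F=1$ and the pure delay in each layer. Then every real-time network (6) with one input and one output feature, of any depth, hidden widths and orders, satisfies*

$$\sup_{X\neq0}\frac{\mathbb E\|\tilde\Phi(X)-\Phi(X)\|^2}{\|X\|^2}\ge1-\frac1{m_{LK}}\ge\frac{\epsilon\bar\rho_{LK}}{1+\epsilon\bar\rho_{LK}} .$$

Part (a) does not depend on the width. Part (b) covers ReLU, tanh and the identity, so the obstruction found for filters persists when a larger network is trained in their place.

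## 5. Examples

All examples use the adjacency shift. Define the *horizon* as the supremum of the orders $K$ with $\mathcal R_K\le1/2$.

Consider the torus $\mathbb Z_\ell^d$ with even side $\ell>2K$. Its return probabilities $q_s$ for $s<K$ equal those of $\mathbb Z^d$, so by (5) the error $\mathcal R_K$ does not depend on $\ell$. The limit

$$\rho_\infty=\frac1{2d}\sum_{s\ge0}q_s$$

is the resistance from the origin to infinity in a lattice of unit resistors. It is finite exactly when $d\ge3$ [18].

**Corollary 1 (Lattices).** *On these tori, for each $p<1$,*

$$\lim_{K\to\infty}\mathcal R_K=\min\{1,\epsilon\rho_\infty\}.$$

*For $d=1$, the horizon is $\Theta(\epsilon^{-2})$ as $p\to1$. For $d=2$, if $p\to1$ and $\epsilon\ln K\to4\pi\beta$ with $0<\beta<\infty$, then $\mathcal R_K\to\min\{1,\beta\}$.*

For $d=3$, Watson's integral [19] gives $\rho_\infty\approx0.2527$. The limiting error is below one exactly when $p>\rho_\infty/(1+\rho_\infty)\approx0.2017$.

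The table evaluates our formulas at $p=0.7$, the smallest value tested in [1], and at $K=4$, the STGF order used there. The first row gives the corresponding bounds for $g=h$, from (3).

| Setting | Error, $K=4$ | Error, $K\to\infty$ | Horizon as $p\to1$ |
|---|---|---|---|
| No retraining, any graph | $\ge0.577$ | $\ge1$ | $O(1/\epsilon)$ |
| Retrained, $d=1$ | $0.388$ | $1$ | $\Theta(1/\epsilon^2)$ |
| Retrained, $d=2$ | $0.155$ | $1$ | $e^{(2\pi+o(1))/\epsilon}$ |
| Retrained, $d=3$ | $0.090$ | $0.108$ | $\infty$ |

Thus a cubic lattice can lose 30% of its links at every hop and still reproduce every unit-gain STGF, of any order, with mean-square error below 11% of the input energy.

Theorem 3 gives the same dichotomy for real-time networks of fixed depth. For $d\ge3$, the error tends to zero as $p\to1$, uniformly in $K$ and $F$. For $d\le2$ and any $p<1$, the lower bound in part (b) tends to one as $K\to\infty$.

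Finally, consider a $D$-regular graph with equal weights and edge set $\mathcal E$. Suppose its eigenvalues other than $\pm1$ have modulus at most $\theta<1$. Then $1/N\le(S^{2s})_{jj}\le2/N+\theta^{2s}$, so

$$\frac K{2|\mathcal E|}\le\rho_K(i)\le\frac K{|\mathcal E|}+\frac1{D(1-\theta^2)} .$$

By Theorem 2, the horizon is $\Theta(|\mathcal E|/\epsilon)$ whenever $0<\epsilon\le D(1-\theta^2)/64$. After retraining, a larger expander supports longer filters.

## 6. Conclusions

We determined how much of an STGF can be recovered by retraining under independent link failures. The answer is exact on symmetric graphs and, for adjacency shifts, correct up to a constant on all vertex-transitive graphs. It is governed by the returns of a random walk, which separates planar lattices from three-dimensional ones.

Two questions remain open. The bounds of Theorem 2 can be far apart on strongly inhomogeneous graphs. Also, Theorem 3 concerns real-time operation and does not cover the multilayer model of [1], in which all layers reuse one hop-indexed sequence.

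## Appendix: Proofs

Write $\hat S_k=S_k/p=S+\Delta_k$. The matrices $\Delta_k$ are independent and centered, and for deterministic $M$,

$$\mathbb E[\Delta_kM\Delta_k]=\mathcal N(M),\qquad \mathbb E[\hat S_kM\hat S_k]=\Psi(M).$$

The map $\mathcal N$ preserves the semidefinite order and commutes with conjugation by automorphisms. For the adjacency,

$$\mathcal N(M)_{ii}=\epsilon\sum_jS_{ij}^2M_{jj},\qquad \mathcal N(M)_{ij}=\epsilon S_{ij}^2M_{ji}\quad(i\ne j), \tag{7}$$

so in that case $\mathcal N$ and $\Psi$ also preserve entrywise nonnegativity.

If $M\succeq0$, each $B_eMB_e$ is positive semidefinite and supported on a $2\times2$ block. It is therefore at most twice its diagonal part, and

$$\mathcal N(M)\preceq2\operatorname{diag}\mathcal N(M). \tag{8}$$

Iterating the definition of $\Psi$ gives

$$\Psi^k(I)=S^{2k}+\sum_{s=0}^{k-1}S^s\mathcal N(\Psi^{k-1-s}(I))S^s. \tag{9}$$

Put $G_n=\sum_{s<n}S^{2s}$. Summing (9) over $k<n$ gives

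$$Q_n=G_n+\sum_{s=0}^{n-2}S^s\mathcal N(Q_{n-1-s})S^s. \tag{10}$$

### A. Proof of Lemma 1

By independence, $m_K=v^\top\Psi^K(I)v$. The first claim follows from (9) and $Sv=v$. In particular, $m_K$ is nondecreasing in $K$.

Take $T>\max\{K,\deg g\}$, and let $X$ have one column equal to $v$ and all others zero. Different taps then write into different columns. Keeping only the column of tap $K$ and putting $c=g_Kp^K$, we get

$$\operatorname{err}(g,h)\ge\mathbb E\|g_KS_{K:1}v-v\|^2=c^2m_K-2c+1\ge1-1/m_K. \tag{11}$$

∎

### B. Proof of Lemma 2

Put $a_k=h_kz^k$, with $a_k=0$ for $k>K$. The polynomial $a(w)=h(zw)$ is bounded by one on the unit circle. For $0\le r\le K$, define the tails

$$U_r=\sum_{k\ge r}a_kS^{k-r},\qquad \hat U_r=\sum_{k\ge r}a_k\hat S_k\cdots\hat S_{r+1},$$

where an empty product is $I$. Then $\mathbb E\hat U_r=U_r$ and $W=\hat U_0-U_0$. Let

$$V_r=\mathbb E[(\hat U_r-U_r)^*(\hat U_r-U_r)],\qquad M_r=\mathbb E[\hat U_r^*\hat U_r]=U_r^*U_r+V_r .$$

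*Step 1: the variance identity.* For $r<K$,

$$\hat U_r-U_r=(\hat U_{r+1}-U_{r+1})S+\hat U_{r+1}\Delta_{r+1}.$$

The matrix $\Delta_{r+1}$ is centered and independent of $\hat U_{r+1}$, so $V_r=SV_{r+1}S+\mathcal N(M_{r+1})$. Since $V_K=0$,

$$V_r=\sum_{s=0}^{K-r-1}S^s\mathcal N(M_{r+1+s})S^s. \tag{12}$$

The case $r=0$ is the identity in (4). Each $U_r^*U_r$ is a real function of $S$. Downward induction in (12) then shows that each $M_r$ is real and commutes with the automorphisms.

*Step 2: the deterministic tails.* We claim that for $1\le n\le K$,

$$\sum_{r=K-n+1}^KU_r^*U_r\preceq G_n. \tag{13}$$

The argument is the elementary direction of Nehari's theorem on Hankel matrices [16]. Fix an eigenvalue $\lambda$ of $S$ and let $\phi(w)=\sum_{s<n}\lambda^sw^{-s}$ on the unit circle. The $r$-th Fourier coefficient of $a\phi$ is $\sum_{s<n}a_{r+s}\lambda^s$. For $r\ge K-n+1$ this is the whole tail $\sum_{k\ge r}a_k\lambda^{k-r}$. By Parseval's identity,

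$$\sum_{r=K-n+1}^K\Big|\sum_{k\ge r}a_k\lambda^{k-r}\Big|^2\le\|a\phi\|_{L^2}^2\le\|\phi\|_{L^2}^2=\sum_{s<n}\lambda^{2s}.$$

The spectral theorem now gives (13).

*Step 3: the random tails.* Let $P_n=\sum_{r=K-n+1}^KM_r$. Summing (12) over this range and adding (13) gives

$$P_n\preceq G_n+\sum_{s=0}^{n-2}S^s\mathcal N(P_{n-1-s})S^s .$$

By (10), $Q_n$ satisfies the same recursion with equality. Since $\mathcal N$ preserves order, induction gives $P_n\preceq Q_n$. Taking $n=K$ proves (4). For the pure delay, $M_r=\Psi^{K-r}(I)$, so equality holds. ∎

### C. Proof of Theorem 1

We first record a shrinkage bound that holds on every graph. Suppose $V\preceq\nu I$ in Lemma 2 for all $|z|=1$. Let $c=1/(1+\nu)$ and $g_k=ch_kp^{-k}$.

Choose an orthonormal eigenbasis of $C$. For a basis vector $f$ with $Cf=zf$, put $x=Xf$. Then

$$(\tilde Y_g-Y_h)f=(c-1)h(zS)x+cWx .$$

Since $\mathbb EW=0$ and $\|h(zS)\|_2\le1$, the expected squared norm is at most $[(1-c)^2+c^2\nu]\|x\|^2$. Summing over $f$ gives

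$$\operatorname{err}(g,h)\le\frac\nu{1+\nu}. \tag{14}$$

Now let Assumption 1 hold. Let $M$ be real symmetric and commute with the automorphisms. Then $\mathcal N(M)$ commutes with $S$, as we check in each case.

- For the adjacency of a vertex- and edge-transitive graph of degree $D$, the matrix $M$ has a common diagonal entry $\mu_0$ and a common entry $\mu_1$ on edges. By (7), $\mathcal N(M)=\frac\epsilon D(\mu_0I+\mu_1S)$.
- For its Laplacian, $B_eMB_e=\operatorname{tr}(B_eM)B_e$, and the trace does not depend on $e$. So $\mathcal N(M)$ is a multiple of $S$.
- On an abelian Cayley graph, $\mathcal N(M)$ and $S$ commute with all translations. Both are convolutions, so they commute.

Since $\mathcal N(M_r)\succeq0$ commutes with $S$ and $\|S\|_2=1$, we have $S^{r-1}\mathcal N(M_r)S^{r-1}\preceq\mathcal N(M_r)$. Lemma 2 therefore gives $V\preceq\mathcal N(Q_K)$.

The norm of $\mathcal N(Q_K)$ is attained at $v$. For the adjacency, this matrix is entrywise nonnegative with constant row sums, and $v$ is constant. For the Laplacian, it is a nonnegative multiple of $S$. Thus (14) holds with $\nu=m_K-1$, which matches the lower bound of Lemma 1.

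In the bipartite case, induction shows that $\Psi^k(I)$ vanishes between nodes of opposite colors. Hence $\mu_1=0$ for $M=Q_n$, and

$$\mathcal N(Q_n)=\tfrac\epsilon D(Q_n)_{ii}\,I=(m_n-1)I .$$

Equation (10) becomes $Q_n=\sum_{s<n}m_{n-1-s}S^{2s}$. Taking a diagonal entry gives (5). ∎

### D. Proof of Theorem 2

*Lower bound.* By (10), $Q_K\ge G_K\ge0$ entrywise. Since $v>0$, Lemma 1 and (7) give

$$m_K-1\ge\sum_iv_i^2\,\mathcal N(G_K)_{ii}=\epsilon\bar\rho_K. \tag{15}$$

Lemma 1 then gives the lower bound.

*A maximal inequality.* In place of commutation we use

$$\sum_i\sup_{n\ge0}|(S^nx)_i|^2\le8\|x\|^2. \tag{16}$$

This follows from Rota's argument [17], which we recall. Since $|S^nx|\le S^n|x|$ entrywise, we may assume $x\ge0$.

The Markov kernel $P_{ij}=S_{ij}v_j/v_i$ is reversible with stationary law $(v_i^2)$. With $f_i=x_i/v_i$, we have $(S^nx)_i=v_i(P^nf)_i$. Let $(\xi_n)$ be the stationary chain. Then

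$$f_n:=\mathbb E[f(\xi_0)\mid\xi_n,\xi_{n+1},\dots]=(P^nf)(\xi_n)$$

is a reverse martingale, and $\mathbb E[f_n\mid\xi_0]=(P^{2n}f)(\xi_0)$. The inequalities of Jensen and Doob give

$$\sum_i\sup_n(S^{2n}x)_i^2\le\mathbb E\sup_nf_n^2\le4\|x\|^2 .$$

Applying this to $Sx$ as well proves (16).

*Upper bound.* Let $\kappa=\epsilon\rho_K^{\max}$. Since $\mathcal R_K\le1$, we may assume $\kappa<1/2$. Put $\delta=\max_i\mathcal N(Q_K)_{ii}$.

By (8), $\mathcal N(Q_n)\preceq\mathcal N(Q_K)\preceq2\delta I$ for $n\le K$. So (10) gives $Q_K\preceq(1+2\delta)G_K$. Applying $\mathcal N$ and taking diagonal entries gives $\delta\le(1+2\delta)\kappa$, that is, $\delta\le\kappa/(1-2\kappa)$.

By (4), (8) and (16),

$$x^*Vx\le2\sum_i\sum_{r=1}^K\mathcal N(M_r)_{ii}\,|(S^{r-1}x)_i|^2\le2\delta\sum_i\sup_n|(S^nx)_i|^2\le16\delta\|x\|^2 .$$

Using (14) with $\nu=16\kappa/(1-2\kappa)$ gives $\mathcal R_K\le16\kappa/(1+14\kappa)\le16\kappa$. ∎

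### E. Proof of Theorem 3

**Part (a).** Let $\mathcal F_t$ be generated by the graphs up to time $t$. Fix a layer with polynomial $H(w)=\sum_kH_kw^k$. Let $Z=(z_t)$ be a bounded random input, supported in a fixed finite interval, with $z_t$ measurable with respect to $\mathcal F_t$. For $0\le r\le K$, define

$$u_{r,t}=\sum_{k=0}^{K-r}S^kz_{t-k}H_{r+k},\qquad \hat u_{r,t}=\sum_{k=0}^{K-r}\hat S_t\cdots\hat S_{t-k+1}z_{t-k}H_{r+k}.$$

Put $A_r=\mathbb E\|u_r\|^2$ and $E_r=\mathbb E\|\hat u_r-u_r\|^2$, and set both to zero for $r>K$. We will show that $E_0\le25\gamma_K\,\mathbb E\|Z\|^2$.

*Step 1: the nominal tails.* For every $J\ge1$,

$$\sum_{r=1}^JA_r\le4J\,\mathbb E\|Z\|^2. \tag{17}$$

After Fourier transforms in time and on the graph, it suffices to prove

$$\sum_{r=1}^J\Big\|y\sum_{k\ge r}H_kw^{k-r}\Big\|^2\le4J$$

for unit row vectors $y$ and $|w|\le1$. The left side is subharmonic in $w$, so we may take $|w|=1$.

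The $r$-th term is then $\|yH(w)-y_{r-1}\|^2$, where $y_r=y\sum_{k\le r}H_kw^k$. The vectors $y_0,\dots,y_{J-1}$ are the first $J$ coefficients of

$$\zeta\mapsto yH(w\zeta)(1+\zeta+\dots+\zeta^{J-1}).$$

Parseval's identity gives $\sum_{r<J}\|y_r\|^2\le J$. Since $\|yH(w)\|\le1$, the triangle inequality proves (17).

*Step 2: a recursion for the errors.* For $r<K$,

$$\hat u_{r,t}-u_{r,t}=S(\hat u_{r+1,t-1}-u_{r+1,t-1})+\Delta_t\hat u_{r+1,t-1}.$$

Iterating,

$$\hat u_{r,t}-u_{r,t}=\sum_{s=1}^{K-r}S^{s-1}\Delta_{t-s+1}\hat u_{r+s,t-s}.$$

Each $\hat u_{r+s,t-s}$ is $\mathcal F_{t-s}$-measurable. The summands are therefore martingale differences, and so they are orthogonal.

Put $c_s=\|\mathcal N(S^{2s-2})\|_2$ for $1\le s\le K$ and $c_s=0$ for $s>K$. This sequence has sum $\gamma_K$, and it is nonincreasing because $0\preceq S^{2s}\preceq S^{2s-2}$. Summing over $t$ gives

$$E_r\le\sum_{s=1}^{K-r}c_s\,\mathbb E\|\hat u_{r+s}\|^2\le2\sum_{s\ge1}c_s(A_{r+s}+E_{r+s}).$$

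Repeated substitution terminates and yields

$$E_0\le\sum_{n\ge1}2^n\sum_{r\ge1}c^{*n}_rA_r,$$

where $c^{*n}$ is the $n$-fold convolution.

*Step 3: summation.* If $n$ positive integers sum to $r$, one of them is at least $\lceil r/n\rceil$. Hence $c^{*n}_r\le n\gamma_K^{n-1}c_{\lceil r/n\rceil}$.

The sequence $r\mapsto c_{\lceil r/n\rceil}$ is nonincreasing and has sum $n\gamma_K$. Summation by parts with (17) gives

$$E_0\le4\sum_{n\ge1}n^2(2\gamma_K)^n\,\mathbb E\|Z\|^2=\frac{8\gamma_K(1+2\gamma_K)}{(1-2\gamma_K)^3}\,\mathbb E\|Z\|^2\le25\gamma_K\,\mathbb E\|Z\|^2,$$

where the last step uses $\gamma_K\le1/8$.

*Step 4: the layers.* Let $X_l$ and $\tilde X_l$ be the outputs of layer $l$, and put $\delta_l=(\mathbb E\|\tilde X_l-X_l\|^2)^{1/2}$. Each $\tilde X_l$ is an admissible input $Z$. The nominal filters have gain at most one, so $\|X_l\|\le\|X\|$. The triangle inequality gives

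$$\delta_l\le\delta_{l-1}+5\sqrt{\gamma_K}\,(\|X\|+\delta_{l-1}),\qquad\delta_0=0 .$$

Solving this recursion gives the stated bound. The estimate $\gamma_K\le2\epsilon\rho_K$ follows from (7), (8) and vertex-transitivity.

**Part (b).** Take the input $x_0=\eta v$, with $x_t=0$ for $t\ne0$, and let $\eta\downarrow0$. The function $\sigma_0(u)=\lim_{\eta\downarrow0}\sigma(\eta u)/\eta$ is positively homogeneous and equals $u$ for $u\ge0$. Since $\sigma$ is Lipschitz, $\sigma(\eta u_\eta)/\eta\to\sigma_0(u)$ whenever $u_\eta\to u$.

We claim that for $t\ge0$,

$$\tilde x_{l,t}/\eta\to(S_{t:1}v)\,\theta_{l,t},$$

where $\theta_{l,t}$ is a deterministic row vector. This holds for $l=0$, and all signals vanish for $t<0$. If it holds for layer $l-1$, then the argument of $\sigma$ in (6), divided by $\eta$, tends to

$$(S_{t:1}v)\sum_{k\le t}\theta_{l-1,t-k}\tilde H_{lk}.$$

The column $S_{t:1}v$ is nonnegative, so it factors out of $\sigma_0$. This proves the claim.

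At time $LK$, the rescaled real-time output therefore tends to $\theta S_{LK:1}v$ for a deterministic scalar $\theta$. The rescaled nominal output tends to $v$. Only finitely many graph realizations are involved, so expectations converge. The calculation (11) and the bound (15), both at order $LK$, finish the proof. ∎

### F. Proof of Corollary 1

Here $\rho_K=\frac1{2d}\sum_{s<K}q_s$. Since $m_n$ is nondecreasing, (5) gives $1+\epsilon\rho_K\le m_K\le1+\epsilon\rho_Km_K$. By Theorem 1,

$$\frac{\epsilon\rho_K}{1+\epsilon\rho_K}\le\mathcal R_K\le\epsilon\rho_K. \tag{18}$$

Let $m_\infty=\lim m_K$. If $m_\infty<\infty$, monotone convergence in (5) gives $m_\infty=1+\epsilon\rho_\infty m_\infty$, so $\mathcal R_K\to\epsilon\rho_\infty<1$. Otherwise $\mathcal R_K\to1$, and (18) forces $\epsilon\rho_\infty\ge1$. This proves the limit formula.

For $d=1$, we have $q_s=\binom{2s}s4^{-s}$, so $\rho_K\sim\sqrt{K/\pi}$. The horizon follows from (18).

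For $d=2$, we have $q_s=\binom{2s}s^216^{-s}$, so $\rho_K\sim(\ln K)/(4\pi)$. Thus (18) gives $\limsup\mathcal R_K\le\min\{1,\beta\}$.

For the reverse inequality, fix $J$ and put $k=\lfloor K/J\rfloor$, so that $\epsilon\rho_k\to\beta$. By (5), $m_n\ge1+\epsilon\rho_km_{n-k}$ for $n\ge k$. Iterating $J$ times gives $\liminf m_K\ge\sum_{i=0}^J\beta^i$. Letting $J\to\infty$ gives $\liminf\mathcal R_K\ge\min\{1,\beta\}$. ∎
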